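# Reactive Answer Set Programming over Unbounded Time: KELPS with Finite Data, Difference Constraints and Periodic Events

Claude

*Autonomous unpublished manuscript*

## Abstract

KELPS is a logic-based language of reactive rules whose models extend over infinite time. Broda, Sadri and Butler mapped its $n$-distant variant, in which nothing happens after time $n$, soundly and completely into Answer Set Programming (ASP). This paper removes the cut-off for frameworks with finite data, Boolean combinations of difference constraints, and ultimately periodic external events. Such a framework is mapped to finite programs whose answer sets correspond exactly to its ultimately periodic reactive models. Every initial segment of every reactive model is computed once the program's length parameter passes an explicit threshold, whose exponent is optimal up to a constant factor. For a fixed framework the grounding is linear in that parameter. Existence of a reactive model for ground frameworks of this kind is shown to be NEXPTIME-complete with unary constants and EXPSPACE-complete with binary constants. If any one of the three assumptions is dropped, no computable mapping to finite programs is both sound and complete.

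## 1 Introduction

Many reactive systems are not meant to stop. A controller or a trading agent takes on new obligations while discharging old ones, and there may be no moment at which all of them have been met. KELPS (Kowalski and Sadri 2016) describes such systems by reactive rules and a causal theory. Its *reactive models* are infinite histories in which the rules are true and each action is supported by a rule that has already been triggered.

Broda, Sadri and Butler (2021) brought this form of reactivity into ASP. They convert a framework $F$ into an $n$-distant framework $F_n$ by bounding every timestamp by $n$. Their main result (Theorems 4.1 and 4.2 there) is that the answer sets of their program correspond to the reactive models of $F_n$. As they point out, these need not be the reactive models of $F$. Enlarging $n$ does not close the gap: $F$ can have a model while no $F_n$ has one, and every $F_n$ can have a model while $F$ has none.

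We prove soundness and completeness with respect to $F$ itself. We assume finite data, temporal constraints built from difference constraints, and external events that are given in advance and ultimately periodic. Every $n$-distant framework with finite data meets these assumptions. Under them, our contributions are as follows.

- We define finite programs $\Pi_n$ whose answer sets correspond exactly to the infinite reactive models that repeat after time $n$. The $n$-distant correspondence, for finite data, is a special case. For fixed $F$ the grounding has size $O(n)$, whereas the earlier mapping can need on the order of $n^m$ instances of a rule with $m$ timestamps.
- We show that $\Pi_n$ computes every reactive model, periodic or not, up to time $k$ whenever $n\ge k+n_0\,2^{13Nm(d+1)}$. Here $N$ counts ground fluents and events, $m$ bounds the timestamps in an antecedent and one disjunct, $d$ bounds the temporal constants, and the external events repeat after time $n_0$. The threshold does not depend on the number of rules. We also prove a lower bound of $2^{(N-2)(m-1)d}$.
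- We determine the complexity of deciding whether a reactive model exists, and show that none of the three assumptions can simply be dropped.

Representing an infinite history by a loop comes from bounded model checking (Biere et al. 1999), and was brought to ASP by Heljanko and Niemelä (2003). KELPS raises two further difficulties. An action in the loop must be supported on every passage, although its support may lie arbitrarily far back. Also, a rule quantifies universally and then existentially over several times, and tracking arbitrary sets of partly matched rules gives only a doubly exponential threshold.

Section 2 gives the background. Section 3 presents the mapping and Section 4 proves it sound and complete. Section 5 establishes the limits of the result. Section 6 discusses related work and Section 7 concludes.

## 2 Background

### 2.1 KELPS

#### 2.1.1 The KELPS Framework

The vocabulary has disjoint sets of fluents, external events and actions. Time ranges over $\mathbb N$. A framework $F$ has finitely many reactive rules and a causal theory. We also count the initial state $S_0$ and the sets $ext_1,ext_2,\dots$ of external events as part of $F$.

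**Definition 2.1.** $F$ is *finitary* if it has the following properties.

1. *Finite data.* There are finitely many unstamped ground fluents and events, and all non-time variables range over finite sets.
2. *Difference constraints.* Each temporal constraint is a Boolean combination of atoms $x-y\le c$, where $c$ is an integer and each of $x,y$ is a timestamp variable or $0$.
3. *Periodic events.* There are $1\le p_0\le n_0$ with $ext_t=ext_{t-p_0}$ for all $t>n_0$.

Property 2 covers $<$, $\le$, $=$, constant times and constant offsets. It also covers $max$ and $min$, whose result variables can be eliminated by case analysis. Property 3 holds whenever there are only finitely many external events.

We ground the non-time variables and evaluate the time-independent auxiliary literals, discarding rule instances and disjuncts in which one of these is false. A *snapshot* is a set of unstamped fluents and events. A *condition* $\varphi(x)$ says that the propositional formula $\varphi$ holds in the snapshot at time $x$. This includes the first-order conditions of Kowalski and Sadri. A rule then has the form

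$$A(X)\wedge\kappa(X)\ \rightarrow\ \bigvee_i\exists Y_i\,\big[\,C_i(X,Y_i)\wedge\kappa_i(X,Y_i)\,\big].\tag{1}$$

Here $A$ and $C_i$ are conjunctions of conditions, and $\kappa$ and $\kappa_i$ are temporal constraints. The variables $X$ are universally quantified and are the timestamps of $A$. Each variable in $Y_i$ is a timestamp of $C_i$. An empty disjunction is written $\mathit{false}$. A timestamp such as $T+2$ abbreviates a fresh variable and an equality.

KELPS requires that, whenever $\kappa\wedge\kappa_i$ holds, no timestamp of $C_i$ is earlier than a timestamp of $A$.

**Notation.** We fix positive integers $N$, $m$ and $d$ that bound, respectively, the number of ground fluents and events, the size of each set $X$ and $X\cup Y_i$, and each $|c|$. We put
$$W=m(d+1).$$

#### 2.1.2 KELPS Reactivity

A choice of actions $acts_t$ for $t\ge1$ determines events $ev_t=ext_t\cup acts_t$ and states

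$$S_t=\big(S_{t-1}\setminus\{f:\text{some }e\in ev_t\text{ terminates }f\}\big)\cup\{f:\text{some }e\in ev_t\text{ initiates }f\}.\tag{2}$$

The resulting *history* $I$ has snapshots $I_0=S_0$ and $I_t=S_t\cup ev_t$. The *preconditions* of the causal theory forbid certain pairs $(S_{t-1},ev_t)$, independently of $t$.

**Definition 2.2.** An action $a$ is *supported* at time $t\ge1$ in $I$ if there are a rule (1), a conjunct $a(y)$ of some $C_i$, and an assignment $\theta$ to $X\cup Y_i$ such that:

1. $\theta$ satisfies $\kappa\wedge\kappa_i$;
2. $\theta(y)=t$, and $\theta(x)<t$ for all $x\in X$;
3. every condition of $A$ and $C_i$ that $\theta$ places before $t$ is true in $I$.

A history is a *reactive model* if it satisfies the preconditions and the rules, and every action occurrence in it is supported.

The remaining conditions of $C_i$ need not come true. They are those placed at or after $t$, which is the reading of supportedness that Broda et al. use in their mapping and in Step 3 of their completeness proof.

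### 2.2 Answer Set Programming

We use normal rules, choice rules and constraints under the stable model semantics (Gelfond and Lifschitz 1988). We need two standard facts (Lifschitz and Turner 1994; Heljanko and Niemelä 2003, Propositions 1–3).

First, suppose that $P_2$ is stratified and that no ground head atom of $P_2$ occurs in $P_1$. Then each answer set of $P_1$ extends to exactly one answer set of $P_1\cup P_2$, obtained by taking least fixpoints stratum by stratum. Every answer set of the union arises in this way.

Second, adding a constraint removes exactly the answer sets that violate it.

## 3 Mapping Unbounded KELPS to ASP

Throughout Sections 3 and 4, $F$ is finitary. We leave its rules unchanged and look for models with a finite description.

**Definition 3.1.** Let $1\le p\le n$. A history $I$ is *$(n,p)$-cyclic* if $I_t=I_{t-p}$ for all $t>n$.

The following observations compare this with $n$-distance.

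- The rules $\mathit{true}\to a(1)$ and $a(T)\to a(U)\wedge T<U$ have a $(1,1)$-cyclic reactive model, in which $a$ occurs at all times $t\ge1$. No conversion $F_n$ has a model, because the last occurrence of $a$ would be unanswered.
- Let the fluent $f$ hold initially and never be terminated. The rules $\mathit{true}\to a(T)$ and $a(T)\wedge f(U)\wedge U=T+1\to\mathit{false}$ have no model. Yet for each $n\ge1$ the single action $a(n)$ gives a reactive model of $F_n$, since the conversion adds $U\le n$ to the antecedent.
- An $n$-distant framework with finite data is finitary, whatever its temporal predicates, because a relation on $\{0,\dots,n\}$ is a Boolean combination of equalities with constants. Its reactive models have no events after $n$, so they are all $(n+1,1)$-cyclic.

### 3.1 Templates

A difference constraint cannot distinguish between two gaps longer than $d$. We use this to replace the infinitely many instances of a rule by a finite graph.

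Let $\theta$ assign times to at most $m$ variables. List its values together with $0$ as $0=v_0<v_1<\dots<v_r$, and put
$$u_0=0,\qquad u_i=u_{i-1}+\min(v_i-v_{i-1},\,d+1).$$
The *compression* $\hat\theta$ maps $x$ to $u_i$ when $\theta(x)=v_i$. A *template* is an assignment $\sigma$ with $\hat\sigma=\sigma$. Its *length* is $|\sigma|=u_r\le W$.

Under compression, a difference $x-y$ either is unchanged, or keeps its sign and has absolute value greater than $d$ both before and after. Hence $\theta$ and $\hat\theta$ satisfy the same temporal constraints.

The *line* of a template $\sigma$ is a directed graph with nodes numbered $0,\dots,|\sigma|$. Node $0$ is *first* and node $|\sigma|$ is *last*. Each node $q$ other than the last has an edge to the next node $q^+$. For each gap $u_i-u_{i-1}=d+1$, node $u_i-1$ is *waiting* and has an edge to itself. A waiting node is neither $0$ nor a value of $\sigma$.

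A *walk* follows one edge per time unit. Lingering at a waiting node stretches its gap to any length greater than $d$. We use two consequences.

**(T1)** The walks that start at the first node at time $0$ and end at the last node correspond one-to-one to the assignments $\theta$ with $\hat\theta=\sigma$. The value $\theta(x)$ is the unique time at which the walk is at node $\sigma(x)$.

**(T2)** Every walk of $W$ steps visits a waiting node. Otherwise it would traverse the whole of a line of length $W$, and all $m$ gaps of such a line contain waiting nodes.

**Definition 3.2.** The *graph of $F$* is the disjoint union of the following labelled lines, taken for each rule (1).

- There is an *antecedent line* for each template $\tau$ on $X$ satisfying $\kappa$. Node $j$ is labelled by the conjunction of those $\varphi$ with $\varphi(x)$ in $A$ and $\tau(x)=j$. The last node is a *trigger*.
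- There is a *plan line* for each $i$ and each template $\sigma$ on $X\cup Y_i$ satisfying $\kappa\wedge\kappa_i$. It is labelled in the same way, using both $A$ and $C_i$. Let $\tau$ be the restriction of $\sigma$ to $X$. Node $|\tau|$ *answers* the trigger of $\tau$. If $C_i$ has an action conjunct $a(y)$ with $\sigma(y)>|\tau|$, then node $\sigma(y)-1$ *enables* $a$.

In a solution of $\kappa\wedge\kappa_i$, no value on $Y_i$ precedes a value on $X$. Compression of such a solution therefore commutes with restriction to $X$. In particular $\tau$ is a template, and the lines of $\sigma$ and $\tau$ have the same shape up to node $|\tau|$. Waiting nodes always have the label $\mathit{true}$.

For example, take $alarm(T)\to evacuate(U)\wedge T<U$ with $d=1$. The template $T=2$, $U=4$ has the line
$$\mathit{true},\ *,\ alarm,\ *,\ evacuate,$$
where $*$ marks a waiting node. It represents all instances with $T\ge2$ and $U\ge T+2$.

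Given a history $I$, a *run* is a walk such that, at each of its times $t$, the label of its node holds in $I_t$. Define

- $R_t$ as the set of nodes reached at time $t$ by a run that starts at a first node at time $0$;
- $L_t$ as the set of nodes from which a run starting at time $t$ reaches a last node.

**Lemma 3.1.** *Let $I$ be a history.*

*(a) The rules are true in $I$ if and only if, for every $t$, each trigger in $R_t$ is answered by a node in $L_t$.*

*(b) An action is supported at $t\ge 1$ if and only if some node in $R_{t-1}$ enables it.*

*Proof.* (a) By (T1), the trigger of $\tau$ is in $R_t$ exactly when some $\theta$ with $\hat\theta=\tau$ and largest value $t$ makes the antecedent true. (If $X$ is empty, take the largest value to be $0$.) Fix such a $\theta$.

Suppose an extension $\theta'$ makes $C_i\wedge\kappa_i$ true. Its walk on the plan line of $\hat{\theta'}$ is a run, and is at node $|\tau|$ at time $t$. That node answers the trigger and lies in $L_t$.

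Conversely, suppose an answering node, on a plan line for disjunct $i$, lies in $L_t$. Follow that line with the timing of $\theta$ until time $t$, and then follow a run to the last node. By (T1) this walk defines an extension of $\theta$ satisfying $\kappa_i$. All conditions of $C_i$ label nodes numbered at least $|\tau|$, so they are true.

(b) Let $\theta$ be as in Definition 2.2. Its walk is at node $\hat\theta(y)-1$ at time $t-1$. This node enables $a$, and the walk up to that time is a run.

Conversely, take a run from time $0$ that reaches an enabling node at $t-1$. Continue it to the last node without lingering, ignoring the labels. The assignment given by (T1) satisfies Definition 2.2. ∎

### 3.2 Basics of the Mapping

Fix $n\ge1$ and let $h=n+W+1$. The program $\Pi_n$ consists of Figure 1 and the following parts, which depend on $F$.

- The facts `action(a)` for each action, `holds(f,0)` for $f\in S_0$, and `happens(e,t)` for $e\in ext_t$ and $t\le h$, together with the `initiates` and `terminates` facts.
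- A constraint for each precondition at each time $1,\dots,h$.
- A fact `cand(p)` for each $1\le p\le n$ such that $ext_t=ext_{t-p}$ for all $t>n$. It suffices to test $t\le n+n_0$, since beyond that the equation at $t$ follows from the one at $t-p_0$.
- Facts `first`, `last`, `edge`, `trigger`, `answers` and `enables` describing the graph of $F$.
- Stratified rules, with one auxiliary predicate per subformula, deriving `ok(q,t)` exactly when $0\le t\le h$ and the label of $q$ is true of the `holds` and `happens` atoms at $t$.

```
   % Time and the loop
1  time(0..h).
2  1{period(P):cand(P)}1.
3  next(T,T+1) :- time(T), T<h.
4  next(h,h+1-P) :- period(P).
   % Actions and states
5  0{happens(A,T)}1 :- action(A), time(T), 0<T, T<=n.
6  happens(A,T) :- action(A), time(T), T>n, period(P), happens(A,T-P).
7  holds(G,T) :- initiates(E,G), happens(E,T).
8  holds(G,T) :- holds(G,T-1), not broken(G,T), time(T).
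9  broken(G,T) :- terminates(E,G), happens(E,T).
10 :- period(P), holds(G,n+1), not holds(G,n+1-P).
11 :- period(P), holds(G,n+1-P), not holds(G,n+1).
   % Reactive rules
12 ant(Q,0) :- first(Q), ok(Q,0).
13 ant(Q2,T2) :- ant(Q,T), edge(Q,Q2), next(T,T2), ok(Q2,T2).
14 cons(Q,T) :- last(Q), ok(Q,T).
15 cons(Q,T) :- ok(Q,T), edge(Q,Q2), next(T,T2), cons(Q2,T2).
16 consTrue(Q,T) :- answers(Q2,Q), cons(Q2,T).
17 :- trigger(Q), ant(Q,T), not consTrue(Q,T).
   % Supportedness
18 seen(Q,0) :- first(Q), ok(Q,0).
19 seen(Q2,T) :- seen(Q,T-1), edge(Q,Q2), ok(Q2,T).
20 supported(A,T) :- seen(Q,T-1), enables(Q,A), time(T).
21 :- action(A), happens(A,T), not supported(A,T).
```

*Figure 1. The domain-independent part of $\Pi_n$. Lines 7–9 are the event theory of Broda et al.*

### 3.3 Mapping the Reactive Rules and Supportedness

Lines 12–15 follow runs around the loop any number of times. An antecedent may thus be completed on one passage and its consequent several passages later. Minimality of answer sets prevents a goal from being justified by postponing it forever.

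Support needs different treatment, since it must hold on every passage. Checking the first passage is not enough. Take the rule $e(T)\to a(T+2)$ and the single external event $e(1)$. The history with $a$ at all times $t\ge3$ is $(3,1)$-cyclic and satisfies the rule, and $a(3)$ is supported. However, $a(4)$ is not.

Lines 18–21 therefore ignore the loop and check support for $W+1$ steps beyond $n$. We show below that this margin suffices for every period.

### 3.4 Summary

Each antecedent or disjunct contributes at most $(W+1)^m$ lines, each with at most $W+1$ nodes. There are at most $h+n$ possible `next` atoms, and Line 6 has at most $N(W+1)n$ instances.

For fixed $F$ the ground program therefore has $O(n)$ atom occurrences. In general it can be built in time polynomial in $n$, $(W+1)^m$ and the size of the ground framework.

## 4 Formal Results

We first identify the answer sets of $\Pi_n$. We then show that they account for all reactive models.

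**Definition 4.1.** A *guess* $g$ consists of a period $p$ with `cand(p)` and sets $acts_1,\dots,acts_n$. Its history $I^g$ is obtained by putting $acts_t=acts_{t-p}$ for $t>n$.

The guesses correspond to the answer sets of Lines 1, 2 and 5 with the `action` and `cand` facts. The remaining facts and normal rules are stratified, and their ground heads do not occur in that part. By Section 2.2, each guess determines one answer set $M^g$ of $\Pi_n$ without its constraints. The answer sets of $\Pi_n$ are those $M^g$ that satisfy the constraints.

**Theorem 4.1 (Soundness and exactness).** *Let $F$ be finitary and $n\ge1$. For a guess $g$ with period $p$, the set $M^g$ is an answer set of $\Pi_n$ if and only if $I^g$ is an $(n,p)$-cyclic reactive model of $F$. The answer sets of $\Pi_n$ correspond one-to-one to the pairs $(I,p)$ such that $I$ is an $(n,p)$-cyclic reactive model of $F$.*

*Proof.* Write $I=I^g$ and $M=M^g$. By Lines 6–9 and Equation (2), the `holds` and `happens` atoms of $M$ describe $I_0,\dots,I_h$. We prove four claims, assuming in the last three that $I$ is $(n,p)$-cyclic.

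- **(i)** $M$ satisfies Lines 10–11 if and only if $I$ is $(n,p)$-cyclic.
- **(ii)** $M$ satisfies the precondition constraints if and only if $I$ satisfies the preconditions.
- **(iii)** $M$ satisfies Line 17 if and only if the rules are true in $I$.
- **(iv)** $M$ satisfies Line 21 if and only if all actions in $I$ are supported.

(i) The two lines say that $S_{n+1}=S_{n+1-p}$. By construction $ev_t=ev_{t-p}$ for all $t>n$, so Equation (2) propagates this equality to all later states. The converse is immediate.

(ii) For $t>h$, the pair $(S_{t-1},ev_t)$ equals the pair at $t-p$. Hence every such pair already occurs at some $t\le h$.

(iii) Put $\pi(t)=t$ for $t\le h$, and $\pi(t)=\pi(t-p)$ for $t>h$. Then $I_t=I_{\pi(t)}$, and $\pi(t+1)$ is the unique `next`-successor of $\pi(t)$.

The predicates `ant` and `cons` are least fixpoints, so their atoms are those with finite derivations. A derivation by Lines 12–13 is the image under $\pi$ of a run from a first node at time $0$, and each such run gives a derivation. Likewise, derivations of `cons`$(q,\pi(t))$ by Lines 14–15 are the images of runs from $q$ at time $t$ to a last node. Thus
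$$\mathtt{ant}(q,j)\in M\iff q\in R_t\text{ for some }t\text{ with }\pi(t)=j,$$
$$\mathtt{cons}(q,\pi(t))\in M\iff q\in L_t\qquad\text{for every }t.$$
Line 17 therefore expresses the condition in Lemma 3.1(a).

(iv) For $t\le h$, the atom `seen`$(q,t)$ is in $M$ exactly when $q\in R_t$. By Lemma 3.1(b), Line 21 says that all actions up to time $h$ are supported. To pass to later times we show that
$$R_s\subseteq R_{s+p}\qquad\text{for all }s\ge h-p.\tag{3}$$

Take a run witnessing $q\in R_s$. Since $s-W\ge n+1-p\ge1$, property (T2) gives a time $u$ with $n+1-p\le u\le s$ at which the run is at a waiting node. Let it linger there for $p$ further steps. A node formerly visited at a time $v>u$ is now visited at $v+p>n$, and $I_{v+p}=I_v$. The new walk is therefore a run, which proves (3).

Now suppose Line 21 holds, and let $a$ occur at $t>h$. It also occurs at $t-p$, so by induction on $t$ it is enabled by a node in $R_{t-p-1}$. By (3) that node is in $R_{t-1}$. Hence $a$ is supported at $t$.

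Finally, if $I$ is any $(n,p)$-cyclic reactive model, then `cand(p)` holds and $I=I^g$ for exactly one guess with period $p$. This gives the correspondence. ∎

In particular, if $F$ is $n$-distant with finite data, the answer sets of $\Pi_{n+1}$ containing `period(1)` correspond exactly to its $n$-distant reactive models.

A finitary framework may have uncountably many reactive models, so finite answer sets cannot represent them all individually. They do represent every initial segment.

**Theorem 4.2 (Completeness).** *Let $F$ be finitary and put*
$$B=n_0\,2^{13NW}.$$
*For every reactive model $I$ of $F$, every $k\ge0$ and every $n\ge k+B$, the program $\Pi_n$ has an answer set whose history agrees with $I$ at times $0,\dots,k$.*

The proof needs some further notation. The *phase* of time $0$ is $0$. Phase $j<n_0$ is followed by $j+1$, and phase $n_0$ by $n_0+1-p_0$. If $t\ge1$ has phase $j$, then $ext_t=ext_j$.

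**Definition 4.2.** A *record* consists of a phase, a snapshot and two sets of nodes. An infinite sequence of records $(j_t,J_t,R'_t,L'_t)$ is a *certificate* if the following hold.

- **(C1)** $j_0=0$, $J_0=S_0$, and $R'_0$ is the set of first nodes whose labels hold in $J_0$.
- **(C2)** The phase $j_{t+1}$ follows $j_t$, and the external events of $J_{t+1}$ are $ext_{j_{t+1}}$. The step from $J_t$ to $J_{t+1}$ obeys Equation (2) and the preconditions.
- **(C3)** $R'_{t+1}$ is the set of nodes that have an edge from $R'_t$ and whose labels hold in $J_{t+1}$.
- **(C4)** Each node in $L'_t$ has its label true in $J_t$, and either is last or has an edge into $L'_{t+1}$.
- **(C5)** Each trigger in $R'_t$ is answered by a node in $L'_t$. Each action in $J_{t+1}$ is enabled by a node in $R'_t$.
- **(C6)** For each waiting node $q$, there are infinitely many $t$ such that $q\notin L'_t$ or $q^+\in L'_t$.

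Conditions (C2)–(C5) are required for all $t$, and involve only consecutive records. The proof has three steps.

- **Step 1:** Certificates characterise reactive models.
- **Step 2:** A single history produces few distinct records.
- **Step 3:** The records of $I$ can be rearranged into a certificate with a short loop.

*Proof of Theorem 4.2.*

**Step 1.**

**Lemma 4.1.** *The phases, snapshots and sets $R_t,L_t$ of a reactive model form a certificate. Conversely, the snapshots of any certificate form a reactive model.*

*Proof.* For a reactive model, (C1)–(C4) follow from the definitions and (C5) from Lemma 3.1. If a waiting node $q$ is in $L_t$, a witnessing run eventually moves to $q^+$. So $q^+\in L_s$ for some $s>t$, which gives (C6).

Conversely, take a certificate. By (C1) and (C2), $J$ is a history satisfying the preconditions. Let $R_t,L_t$ be its sets of nodes. By (C1) and (C3), $R'_t=R_t$.

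To show $L'_t\subseteq L_t$, start a walk at a node of $L'_t$ at time $t$. When it is at $q\in L'_s$, stop if $q$ is last, and advance if $q^+\in L'_{s+1}$. Otherwise (C4) shows that $q$ is waiting and lies in $L'_{s+1}$, so the walk can stay at $q$. This walk is a run, by (C4). It cannot stay at a node forever, by (C6), so it reaches a last node.

Condition (C5) and Lemma 3.1 now show that $J$ is a reactive model. ∎

**Step 2.** The graph can have exponentially many nodes, and hence doubly exponentially many sets of nodes. The next bound does not depend on the size of the graph.

**Lemma 4.2.** *Along any history, the triple $(I_t,R_t,L_t)$ takes at most $K=2^{6NW}$ values.*

*Proof.* Let $V$ be the set of waiting nodes, and let $Z_t=(R_t\cap V,\,L_t\cap V)$. A run can always linger at a waiting node. So $R_t\cap V$ can only grow with $t$, and $L_t\cap V$ can only shrink. We first bound the number $C$ of changes of $Z_t$.

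The *trace* of a run has one symbol for each distinct node visited, in order. The symbol is $*$ for a waiting node, and otherwise is the snapshot at the time of the visit. A run that begins or ends at a waiting node omits an end of its line, so its trace has length at most $W$. Padding with blanks shows that there are at most $(2^N+2)^W\le2^{(N+1)W}$ such traces.

For each $t$ with $R_{t-1}\cap V\ne R_t\cap V$, choose a new node and a run witnessing its membership in $R_t$. Suppose the runs chosen for $t<t'$ have the same trace, and let $q'$ be the node chosen for $t'$. Walk along the line of $q'$ with the timing of the earlier run. This is possible because the waiting nodes occupy the same positions. Each non-waiting node meets the same snapshot as it did in the later run, so the walk is a run. Hence $q'\in R_t$, although $q'$ was new at $t'$. The chosen traces are therefore distinct.

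For each $t$ with $L_t\cap V\ne L_{t+1}\cap V$, choose a departing node and a run witnessing its membership in $L_t$. Suppose the runs chosen for $t<t'$ have the same trace, and let $q$ be the node chosen for $t$. Walking from $q$ with the timing of the later run gives a run, for the same reason as before. So $q\in L_{t'}\cap V\subseteq L_{t+1}$, a contradiction. It follows that
$$C\le2^{(N+1)W+1}.$$

Call $t$ *quiet* if $t\ge W$ and $Z$ is constant on $[t-W,t+W]$. At most $W+2WC\le 2W(C+1)$ times are not quiet. For quiet $t$, property (T2) gives the following descriptions.

- $q\in R_t$ exactly when some run leads from a node of $R_t\cap V$, at a time in $[t-W,t]$, to $q$ at time $t$.
- $q\in L_t$ exactly when some run of at most $W$ steps leads from $q$ at time $t$ to a last node or to a node of $L_t\cap V$.

The triple at a quiet time is thus determined by $Z_t$ and the snapshots $I_{t-W},\dots,I_{t+W}$. The total number of triples is at most
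$$(C+1)\big(2^{N(2W+1)}+2W\big)\le2^{(N+1)W+2}\cdot2^{N(2W+1)+1}=2^{3NW+W+N+3}.$$
This is at most $2^{6NW}$, since $N\ge1$ and $W\ge2$. ∎

**Step 3.** Let $c_0,c_1,\dots$ be the certificate of $I$. It has at most $H=2n_0K$ distinct records. Form a directed graph on them, with an edge from $c_t$ to $c_{t+1}$ for each $t$. Every infinite path from $c_0$ satisfies (C1)–(C5).

Call a record *recurrent* if it occurs infinitely often in the certificate. A recurrent record is reachable from every record, itself included, by a path of length between $1$ and $H$.

For each fourth component that occurs among the recurrent records, select one recurrent record having it. At most $K$ records are selected. So there is a closed path through all of them of length $p$, where $1\le p\le KH$.

Follow $c_0,\dots,c_k$, move to this closed path in at most $H$ steps, and repeat it forever. For each waiting node, the condition in (C6) holds at some recurrent record and depends only on its fourth component. The new path therefore satisfies (C6). By Lemma 4.1 its snapshots form a reactive model $J$, which agrees with $I$ up to time $k$.

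We have $J_t=J_{t-p}$ for all $t\ge k+H+p$, and
$$H+p\le2KH=n_0\,2^{12NW+2}\le B.$$
So $J$ is $(n,p)$-cyclic for every $n\ge k+B$. Theorem 4.1 supplies the answer set. ∎

**Corollary 4.3.** *A finitary framework has a reactive model if and only if $\Pi_B$ has an answer set. For $n\ge k+B$, the sequences $I_0,\dots,I_k$ described by answer sets of $\Pi_n$ are exactly those that extend to reactive models.*

## 5 Limits of the Mapping

The constructions in this section use two kinds of rule. A *forcing rule* has a single action as its consequent. The action and its time are determined by the antecedent, and that time is positive and strictly later than the antecedent whenever the antecedent is true. A *denial* has the consequent $\mathit{false}$.

Suppose there are only forcing rules and no preconditions. Truth of the rules requires every demanded action, and supportedness excludes all others. By induction on time there is exactly one reactive model. Adding denials preserves that model if it satisfies them, and otherwise leaves none.

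### 5.1 The Size of the Threshold

**Theorem 5.1.** *For all $N\ge3$, $m\ge2$ and $d\ge1$ there is a finitary framework with these parameters and no external events that has a reactive model, but for which $\Pi_n$ has no answer set when $n<2^{(N-2)(m-1)d}$.*

Since $(N-2)(m-1)d\ge NW/12$, the exponent in Theorem 4.2 is optimal up to a constant factor.

*Proof.* Put $r=N-2$ and $\ell=(m-1)d$. Use actions $s,c,b_1,\dots,b_r$. Write $\gamma$ for $s\vee c$ and $\oplus$ for exclusive or. Take the forcing rules
$$\begin{aligned}
\mathit{true}&\to s(1),\\
s(T)&\to s(T+\ell),\\
(\gamma\wedge b_1\wedge\dots\wedge b_r)(T)&\to c(T+1),\\
\big(b_i\oplus(\gamma\wedge b_1\wedge\dots\wedge b_{i-1})\big)(T)&\to b_i(T+\ell)\qquad(1\le i\le r).
\end{aligned}$$
The offset $\ell$ is expressed by $m$ variables spaced $d$ apart. The intermediate ones timestamp the condition $\mathit{true}$ in the antecedent.

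Let block $j$ consist of the times $j\ell+1,\dots,(j+1)\ell$. Read its $b$-actions as a number with $r\ell$ bits, least significant first. The action $s$ marks the start of each block, and $\gamma$ holds at a time exactly when all bits at earlier times in its block are $1$. The last rule therefore performs a binary increment.

Block $0$ holds zero, so block $j$ holds $j\bmod2^{r\ell}$. If this unique reactive model is $(n,p)$-cyclic, then $\ell$ divides $p$, because of $s$, and $2^{r\ell}$ divides $p/\ell$. Thus $n\ge2^{r\ell}$, and Theorem 4.1 applies. ∎

### 5.2 Complexity

**Theorem 5.2.** *Let a finitary framework be given with its non-time variables grounded, and with its external events given by $p_0$ and the list $ext_1,\dots,ext_{n_0}$. Deciding whether it has a reactive model is NEXPTIME-complete if temporal constants are written in unary, and EXPSPACE-complete if they are written in binary.*

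*Proof. Upper bounds.* With unary constants, $B$ and the ground program $\Pi_B$ are at most exponential in the input size. By Corollary 4.3 it suffices to guess and verify an answer set.

With binary constants, the graph of $F$ and each record still have exponential size. By Section 4, a model exists exactly when an ultimately periodic certificate exists. Guess such a certificate one record at a time. Store only two consecutive records, the first record of the loop, and the waiting nodes for which the condition in (C6) has been met within the loop. This takes exponential space, and Savitch's theorem removes the nondeterminism.

*NEXPTIME-hardness.* We reduce from square tiling, which is NEXPTIME-complete (see Papadimitriou 1994). The input is a set of tiles, horizontal and vertical compatibility relations, a corner tile, and $r$ in unary. The question is whether the $2^r\times2^r$ square has a tiling with that corner.

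Use actions $s,b_1,\dots,b_{2r}$ and the forcing rules
$$\begin{aligned}
\mathit{true}&\to s(1),\\
s(T)&\to s(T+2),\\
\big(s\wedge(b_i\oplus(b_1\wedge\dots\wedge b_{i-1}))\big)(T)&\to b_i(T+2),\\
(s\wedge\neg b_i)(T)&\to b_i(T+1).
\end{aligned}$$
At odd times the bits count cyclically through all cell addresses. At each following even time they are complemented. Add an action for each tile $z$, and the rule $s(T)\to\bigvee_z z(T+1)$.

Consider the conjunction
$$s(T)\wedge z(T+1)\wedge\bigwedge_i\big(b_i(x_i)\wedge T\le x_i\le T+1\big).$$
When tile $z$ is placed at $T+1$, it has exactly one solution for the $x_i$. In that solution $x_i=T$ exactly when bit $i$ of the address is $1$.

For each pair of tiles $z,z'$, form a denial from this conjunction, a primed copy, and a temporal constraint saying that one of the following holds:

- the addresses are equal and $z\ne z'$;
- the addresses are adjacent and the tiles are incompatible in that direction;
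- the first address is the corner and $z$ is not the corner tile.

This constraint is a Boolean formula of polynomial size in the equalities $x_i=T$ and $x_i'=T'$. A reactive model assigns each cell a single tile and so gives a tiling. Conversely, a tiling gives a reactive model by placing the tile of each cell whenever its address appears.

*EXPSPACE-hardness.* Take a deterministic exponential-space Turing machine and an input. Write its configurations as words of a common exponential length $d\ge 3$, with the state attached to the scanned symbol. Pad them so that the two end cells are blank and never scanned, and let halting configurations repeat.

In the concatenation of successive configurations, preceded by a blank at position $0$, the symbol at $t+d$ is a function $\delta$ of those at $t-1$, $t$ and $t+1$.

Use one action per non-blank symbol. Let $[\alpha]$ say that exactly the action $\alpha$ occurs or, if $\alpha$ is blank, that none does. Force the polynomially many non-blank symbols of the initial configuration. Whenever $\zeta=\delta(\alpha,\beta,\eta)$ is not blank, add
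$$[\alpha](T-1)\wedge[\beta](T)\wedge[\eta](T+1)\to\zeta(T+d).$$
The unique reactive model spells out the computation. Add a denial for each symbol carrying the rejecting state. A reactive model remains exactly when the machine does not reject. With $d$ in binary, the reduction is polynomial. ∎

### 5.3 Relaxing the Assumptions

**Theorem 5.3.** *Relax Definition 2.1 in any one of the following ways:*

*(a) non-time arguments may range over $\mathbb N$, with zero and successor;*

*(b) temporal constraints may use linear inequalities with integer coefficients;*

*(c) the external events may be any sequence given by an algorithm.*

*Then no algorithm assigns finite ground programs $P_1,P_2,\dots$ to each framework $F$ in such a way that $F$ has a reactive model exactly when some $P_n$ has an answer set.*

*Proof.* Such an algorithm would make existence of a reactive model semidecidable. Non-halting of a deterministic two-counter machine started with zero counters is not semidecidable (Minsky 1967). In each case we build a framework that has a reactive model exactly when the machine does not halt.

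(a) Represent the configuration with instruction $q$ and counters $x,y$ by an action $q(x,y)$, and force the initial one at time $1$. An increment of the first counter becomes $q(X,Y,T)\to q'(X+1,Y,T+1)$. A test-and-decrement becomes
$$q(X+1,Y,T)\to q'(X,Y,T+1),\qquad q(0,Y,T)\to q''(0,Y,T+1).$$
Treat the second counter likewise, and deny the halting instruction.

(b) Represent that configuration, after $j$ steps, by an argument-free action $q$ at time $2^x3^y5^j$. Force the initial action at time $1$. Increments force the next action at $10T$ or $15T$. A test-and-decrement becomes
$$q(T)\wedge T=bX\to q'(5X),\qquad q(T)\wedge bX<T<bX+b\to q''(5T),$$
where $b$ is $2$ or $3$ according to the counter, and $X$ timestamps $\mathit{true}$. These are forcing rules. Again deny the halting instruction.

(c) Use the denial $e(T)\to\mathit{false}$, and let $e$ occur at $t$ exactly when the machine halts within $t$ steps. ∎

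## 6 Discussion and Related Work

### 6.1 Comparison with $n$-distant Reactive ASP

We keep from Broda et al. (2021) the reified vocabulary, the event theory and the enforcement of reactive rules by a constraint. Their `ant` and `cons` atoms carry the timestamps of a rule instance. Ours carry a node and a single time, which permits both the loop and the linear grounding. The price is a graph that can be exponential in $m$ and that grows with $d$. Their program may well be smaller for short horizons or long deadlines.

They also use answer sets for prospective reasoning, looking a fixed distance ahead before choosing actions. Such a choice can create obligations that become impossible just beyond the horizon. For finitary frameworks, every plan returned by $\Pi_n$ can be continued forever, provided the external events occur as given. This holds for every $n$. The threshold is needed only to ensure that no viable plan is missed.

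### 6.2 Other Approaches to Unbounded Time

Heljanko and Niemelä (2003) give a linear-size ASP encoding of bounded model checking for linear temporal logic. Our choice of a loop, and our use of minimality for eventualities, follow theirs. Giordano et al. (2013; 2015) apply bounded model checking in ASP to temporal action theories and address its completeness. Biere et al. (2006) handle past operators by virtually unrolling the loop according to their nesting depth. For KELPS support, inclusion (3) gives a margin that is independent of the period.

The reactive models of a finitary framework are definable in monadic second-order logic over $(\mathbb N,<)$. Decidability, and the bare existence of an ultimately periodic model when there is any model, therefore follow from Büchi (1962). Our contribution is the exact mapping and the matching bounds.

The proofs draw on several known ideas. Splitting existential formulas into patterns of factors and gaps is classical (Thomas 1982). Steps 1 and 3 follow the periodic-model argument of Sistla and Clarke (1985). Counting the types along one word by monotonicity appears in Etessami et al. (2002) for two-variable logic. Lemma 4.2 obtains such a bound for KELPS rules with any number of timestamps.

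The synchronisation rules of timeline-based planning resemble KELPS rules. Plan existence over discrete time is EXPSPACE-complete (Gigante et al. 2017), and the automata of Della Monica et al. (2018), which also handle infinite plans, use blueprints similar to our templates. Those rules have at most one triggering token and no requirement of supportedness. Mackey and Su (2022) study rules with several timestamps and gap constraints for monitoring event streams.

Within ASP, Wałęga et al. (2023) use Büchi automata to decide reasoning under the stable model semantics of metric Datalog over the integers. The translations of metric temporal programs by Becker et al. (2026) concern traces of a given finite length. To our knowledge, no earlier mapping to ASP is sound and complete for KELPS reactive models over unbounded time.

## 7 Conclusion and Future Work

For frameworks with finite data, difference constraints and ultimately periodic external events, the correspondence between KELPS and ASP does not need a final time. Finite programs compute exactly the cyclic reactive models. Beyond a threshold of $n_0\,2^{O(Nmd)}$ further steps they compute every initial segment of every reactive model, and the exponent cannot be improved by more than a constant factor.

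The results are theoretical, and we have not evaluated an implementation. Sharing nodes between templates should reduce the grounding in practice. It would also be useful to identify classes of rules with polynomial thresholds. Finally, the external events here are known in advance, and computing strategies that succeed against every sequence of external events remains to be studied.
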